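# Exact Separation Rates of Specification Testing with Cross-validated Bandwidth

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper determines how small a misspecification the kernel test of an instrumental variable regression model can detect uniformly when its bandwidth is chosen by least squares cross-validation. With $d$ instruments and a second-order kernel in the cross-validation, the test is rate optimal against Hölder alternatives of smoothness $\beta\ge d/4$ if and only if $\beta=2+d/4$. At every other smoothness it loses a power of the sample size. We find the exact rate for the Epanechnikov, Gaussian and Laplace kernels, among others. The rate has up to three regimes, and in the middle one its order depends on the kernel. No other bandwidth rule can restore optimality on an interval: the sets of smoothness indices on which one test can be rate optimal are exactly the countable sets.

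**Keywords:** separation rate; specification test; instrumental variable regression; cross-validation; choice of kernel

**JEL Classification:** C12; C14

## 1 Introduction

The minimax approach judges a specification test by the smallest distance from the null model at which it detects every alternative of a given smoothness (Ingster, 1993). With $d$ conditioning variables and Hölder smoothness $\beta\ge d/4$, the best possible order of this distance is
$$\rho_n^*(\beta)=n^{-2\beta/(4\beta+d)}.$$
Guerre and Lavergne (2002) showed this for regression models, and Hitomi, Iwasawa, and Nishiyama (2021) for instrumental variable (IV) models. The kernel test of Zheng (1996) attains this rate with a bandwidth that depends on $\beta$. Applied work often takes the bandwidth from least squares cross-validation instead.

Hitomi et al. (2021) asked whether the resulting test remains rate optimal. Their Corollary 1 states that, under side conditions, it does whenever $\beta\le 2+d/4$. We ask for the rate itself: *how close to the null model can the alternatives be before the cross-validated test loses uniform power?* This question does not reduce to one about deterministic bandwidths. Cross-validation sees the same alternative as the test, and it may or may not react to it.

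For the Epanechnikov kernel, the answer is
$$
n^{-\beta/(2\beta+d)}\ \ (\beta\le 2),\qquad n^{-\beta/(d+4)}\ \ (2\le\beta\le 2+d/4),\qquad n^{-(2+d/4)/(d+4)}\ \ (\beta\ge 2+d/4),
$$
where the first regime concerns departures inside the region used for cross-validation. These rates equal $\rho_n^*(\beta)$ only at $\beta=2+d/4$. The same single point of optimality is found for every kernel that we allow, so the corollary just cited holds only at its endpoint. Below that point the kernel matters. In the middle regime the Gaussian kernel gains a power of $\log n$, and the Laplace kernel gains a power of $n$. We also show that no test of any kind is rate optimal at uncountably many values of $\beta$, and that every countable set can occur.

It is well known that estimation and testing call for different bandwidths (Guerre & Lavergne, 2005; Gao & Gijbels, 2008), and we do not claim that observation. Indeed, as we recall its abstract, the later journal version of Hitomi et al. (2021) describes cross-validation as not optimal for testing (Hitomi, Iwasawa, & Nishiyama, 2023). We have not had access to its text, and our references are to the discussion paper. Hart (1997) treats lack-of-fit tests with data-driven smoothing, and Hsiao, Li, and Racine (2007) obtain the null distribution of a kernel test under cross-validation. We know of no earlier result that gives the uniform separation rate of this test.

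For deterministic bandwidths, Ermakov (2017) characterizes the alternatives that kernel tests detect. Hagrass and Sriperumbudur (2026) relate power to the smallest value of the kernel's Fourier transform on a ball of frequencies, and inequality (A.9) below is of that kind. The new difficulty here is to locate the random bandwidth. The first-order optimality of cross-validation (Härdle & Marron, 1985) is not enough, because the hardest alternatives can make the risk constant to first order over bandwidths of very different orders. We therefore expand the criterion after removing the contribution of the departure. Our countability result builds on the multi-scale prior of Spokoiny (1996). His theorem, like the adaptive tests of Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005), concerns power that is uniform in $\beta$.

Section 2 defines the test. Section 3 gives its exact rate, and Section 4 treats arbitrary bandwidth rules. Section 5 concludes. All proofs are in Appendix A.

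## 2 Framework

We observe a random sample of $(Y,X,Z)$, with $Z\in[0,1]^d$, and write
$$Y=m(Z)+\omega,\qquad E(\omega|Z)=0 .$$
The law of $(X,Z,\omega)$ is fixed and unknown, and $m$ varies. For a parametric model $g(x,\theta)$, let $m_\theta(z)=E[g(X,\theta)|Z=z]$. The null hypothesis is
$$H_0:\ m=m_\theta\ \text{ for some }\theta\in\Theta .$$
Let $\|\cdot\|$ be the Lebesgue $L^2$ norm. Let $\|\cdot\|_{(\beta)}$ be the Hölder norm, with $\lceil\beta\rceil-1$ derivatives. For a fixed $L>0$, the alternatives are
$$\mathcal M_\beta(\rho)=\Big\{m=m_\theta+\delta:\ \theta\in\Theta,\ \|\delta\|_{(\beta)}\le L,\ \inf_{\theta'\in\Theta}\|m-m_{\theta'}\|\ge\rho\Big\}.$$
Our $d$ and $\beta$ are $l_z$ and $s+k$ in Hitomi et al. (2021). Throughout, $\beta\ge d/4$.

A test $\psi_n$ has level $\alpha\in(0,1)$ if $\limsup_nE_{m_\theta}\psi_n\le\alpha$ for every $\theta$. Let $\pi_n(\rho)$ be the infimum of $E_m\psi_n$ over $\mathcal M_\beta(\rho)$. The test *attains* $\rho_n$ if
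$$\lim_{\kappa\to\infty}\liminf_n\pi_n(\kappa\rho_n)=1.$$
We call $\rho_n$ its *exact rate* if, in addition, $\lim_{\kappa\downarrow0}\limsup_n\pi_n(\kappa\rho_n)\le\alpha$. The test is *rate optimal at $\beta$* if it attains $\rho_n^*(\beta)$.

Let $K$ and $\bar K$ be product kernels built from univariate kernels $k$ and $\bar k$, which may coincide. Write $K_h=h^{-d}K(\cdot/h)$ and $\hat u_i=Y_i-g(X_i,\hat\theta)$. Define
$$T_n(h)=\frac{\sum_{i\ne j}K_h(Z_i-Z_j)\hat u_i\hat u_j}{n(n-1)},\qquad \hat\Sigma(h)=\frac{2h^d\sum_{i\ne j}K_h(Z_i-Z_j)^2\hat u_i^2\hat u_j^2}{n(n-1)},$$
and $\tau_n(h)=nh^{d/2}T_n(h)/\hat\Sigma(h)^{1/2}$. The bandwidth $\hat h$ minimizes
$$CV(h)=\frac1n\sum_{i}w(Z_i)\{Y_i-\hat m_{-i}(Z_i)\}^2,\qquad \hat m_{-i}(Z_i)=\frac{\sum_{j\ne i}\bar K_h(Z_i-Z_j)Y_j}{\sum_{j\ne i}\bar K_h(Z_i-Z_j)},$$
over $H_n=[n^{-1/d+\eta},n^{-\eta}]$. We set $CV(h)=\infty$ if a required denominator vanishes. The *cross-validated test* rejects when $\tau_n(\hat h)$ exceeds the standard normal quantile $z_\alpha$.

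## 3 Exact Separation Rate

The following assumptions are used.

**Assumption 1.** *For every $p$, $E(|\omega|^p|Z)$ is bounded. The functions $\sigma^2(z)=E(\omega^2|Z=z)$ and $\sigma_\theta^2(z)=\mathrm{var}(\omega-g(X,\theta)|Z=z)$ are positive and continuous in $(\theta,z)$.*

**Assumption 2.** *The density $f$ of $Z$ is positive and infinitely differentiable on $[0,1]^d$. The set $\Theta$ is compact and convex. The function $g$ and its first two derivatives in $\theta$ are bounded. The family $\{m_\theta\}$ is bounded in $C^p([0,1]^d)$ for every $p$.*

**Assumption 3.** *The estimator satisfies $\hat\theta\in\Theta$. There are pseudo-true values $\theta_m\in\Theta$ such that $\sqrt n(\hat\theta-\theta_m)=O_p(1)$ uniformly on $\mathcal M_\beta(0)$. There is a bounded vector function $a$ such that $\theta_m=\theta$ whenever $E[a(Z)(m-m_\theta)(Z)]=0$.*

**Assumption 4.** *The kernels $k$ and $\bar k$ are even, Lipschitz, and integrate to one. They and their derivatives are bounded by $Ce^{-c|v|}$. Either $\bar k=k$ or $\bar k\ge0$. The order of $\bar k$ is $r\ge2$, and $0<\eta\le1/\{3d(2r+d)\}$.*

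**Assumption 5.** *The weight $0\le w\le1$ has compact support in $(0,1)^d$. It is positive and infinitely differentiable near a closed cube $D$. Moreover, $\inf_\theta\int_D\mu_\theta^2>0$, where*
$$\mu_\theta=\frac{\int v^r\bar k(v)dv}{r!\,f}\sum_{l=1}^d\{\partial_l^r(m_\theta f)-m_\theta\partial_l^rf\}.$$

The moment and smoothness conditions are stronger than those of Hitomi et al. (2021). Assumption 5 contains the usual conditions under which the cross-validated bandwidth has order $n^{-1/(2r+d)}$: the boundary is trimmed, and the leading bias $\mu_\theta$ does not vanish.

**Example 1.** *(Linear IV)* Let $g(x,\theta)=\theta_1+\theta_2x$, with $X$ bounded and $Z$ uniform. Let $\hat\theta$ minimize the two-stage least squares criterion over $\Theta$, using instruments $a(Z)$ that satisfy the rank condition. The population criterion is a uniformly strongly convex quadratic, and its coefficients are estimated at rate $n^{-1/2}$ uniformly in $m$. Hence Assumption 3 holds. For $r=2$, the bias condition holds if $\Theta$ excludes $\theta_2=0$ and $E(X|Z=z)$ is not harmonic on $D$.

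Write $\|p\|_w^2=\int p^2wf$ and $V=\|\bar K\|^2\int\sigma^2w$, and set
$$h_n=n^{-1/(2r+d)},\qquad \beta^*=r+d/4,\qquad e_n=n^{-\beta/(2\beta+d)}.$$
Let $h_\theta\asymp h_n$ minimize the leading risk under the null,
$$\Psi_\theta(h)=\|\mu_\theta\|_w^2h^{2r}+V/(nh^d).$$

We first describe departures to which cross-validation does not react. Fix disjoint closed cubes $D_1,D_2$ in the interior of $D$. For each, fix a $(\dim a+1)$-dimensional space of $C^\infty$ functions supported in it. A *packet* with amplitude $\rho\in[n^{-1},n^{-c}]$ and frequency $\xi$, where $|\xi|\ge n^c$ and $c>0$, is a function
$$\delta(z)=\rho\,\chi(z)\cos(\xi'z)/f(z).$$
Here $\chi$ belongs to one of the two spaces and is chosen so that $\|\chi\|=1$ and $E[a(Z)\delta(Z)]=0$. We call the packet *$\epsilon$-hidden* if
$$\rho^2\le\epsilon h_n^{2r},\qquad\text{or}\qquad \xi=(t,\dots,t)'\ \text{ and }\ \rho^2\le\epsilon t^d/n. \tag{1}$$

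**Proposition 1.** *(Selected Bandwidth) Suppose Assumptions 1 to 5 hold, and fix $\theta$ and a small $\epsilon>0$. Let $m=m_\theta+\delta\in\mathcal M_\beta(0)$, where $\delta$ is a sum of $\epsilon$-hidden packets, at most one in each $D_j$. Then*
$$P\big(|\hat h/h_\theta-1|\le C\epsilon^{1/4}\big)\to1,$$
*where $C$ does not depend on $\epsilon$. Under $H_0$, $\tau_n(\hat h)$ converges weakly to $N(0,1)$.*

The second condition in (1) allows $\|\delta\|^2$ to exceed the minimal null risk by a power of $n$.

Let $\varphi(s)=\int k(v)\cos(sv)dv$. For $\beta<\beta^*$, put
$$\rho_n[q]=h_n^{\beta(2\beta^*+q)/(2\beta+q)},$$
and define $\bar\rho_n$ for three types of test kernel.

| Type | Kernel | $\bar\rho_n$ |
|---|---|---|
| N | $\varphi$ takes a negative value (Epanechnikov, biweight) | $h_n^\beta$ |
| G | $k$ is Gaussian | $(h_n/\sqrt{\log n})^\beta$ |
| L | $k=\bar k$ and $\varphi(s)=(1+s^2)^{-\nu}$, $\nu=1,2,\dots$ (Laplace if $\nu=1$) | $\rho_n[2\nu d]$ |

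Cross-validation cannot react to a departure in the trimmed region. We therefore also consider the subclass $\mathcal M_\beta^D(\rho)$ of those $m\in\mathcal M_\beta(\rho)$ that equal $m_{\theta_m}$ outside $D$.

**Theorem 1.** *(Exact Rate) Suppose Assumptions 1 to 5 hold. In (ii) and (iii), let the kernel be of type N, G or L.*

*(i) If $\beta\ge\beta^*$, the exact rate of the cross-validated test on both $\mathcal M_\beta$ and $\mathcal M_\beta^D$ is $h_n^{\beta^*}$.*

*(ii) If $r\le\beta<\beta^*$, its exact rate on both classes is $\bar\rho_n$.*

*(iii) If $\beta<r$, its exact rate on $\mathcal M^D_\beta$ is $\min\{e_n,\bar\rho_n\}$. If $k=\bar k$ is Gaussian, the same holds on $\mathcal M_\beta$ when distance is measured by $\|\cdot\|_w$.*

The minimum in (iii) reflects two ways of detecting a departure. The rate $\bar\rho_n$ is what the test achieves if the bandwidth stays near $h_\theta$. The estimation rate $e_n$ is the size at which even the roughest departure forces cross-validation to resolve it. Table 1 gives examples.

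**Table 1:** Exponent $b$ of the exact rate $n^{-b}$ for $d=1$ and $r=2$.

| $\beta$ | 1 | 3/2 | 2 | 9/4 | 4 |
|---|---|---|---|---|---|
| Optimal minimax rate | 2/5 | 3/7 | 4/9 | 9/20 | 8/17 |
| Epanechnikov | 1/3 | 3/8 | 2/5 | 9/20 | 9/20 |
| Gaussian | 1/3 | 3/8 | 2/5 † | 9/20 | 9/20 |
| Laplace | 1/3 | 39/100 | 13/30 | 9/20 | 9/20 |

Note: † marks the rate $n^{-2/5}/\log n$.

The next result needs no restriction on the type of the kernel.

**Corollary 1.** *Under Assumptions 1 to 5, the cross-validated test is rate optimal at $\beta$ if and only if $\beta=r+d/4$. For every other $\beta\ge d/4$, there is a $c>0$ such that $\limsup_n\pi_n(n^c\rho_n^*(\beta))\le\alpha$.*

The disagreement with Corollary 1 of Hitomi et al. (2021) can be traced to their Lemma S.15. That lemma bounds the smoothing bias of $\delta f$ using the sum of the smoothness orders of $\delta$ and $f$. In general, a product has only the smaller of the two orders.

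## 4 Other Data-driven Bandwidths

One might hope to obtain optimality on an interval of $\beta$ by undersmoothing $\hat h$, or by using another selector. The theorem of Spokoiny (1996) excludes a guarantee that is uniform in $\beta$. Rate optimality at each $\beta$ is a weaker requirement, since both the constant $\kappa$ and the required sample size may depend on $\beta$ arbitrarily. The following theorem shows exactly what the weaker requirement allows.

**Theorem 2.** *(Sets of Rate Optimality) Suppose Assumptions 1 to 4 hold for all $\beta$ in a compact interval $I\subset(d/4,\infty)$. Let $\omega$ be standard normal and independent of $(X,Z)$. A set $B\subset I$ is the set of all $\beta\in I$ at which some level-$\alpha$ test is rate optimal if and only if $B$ is at most countable.*

For $B=\{\beta_1,\beta_2,\dots\}$, a kernel test suffices. Let $h_{n,l}=n^{-2/(4\beta_l+d)}$. Select the $l\le n$ that maximizes $\tau_n(h_{n,l})/l$, and reject when this maximum exceeds a sufficiently large constant.

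## 5 Conclusion

The cross-validated kernel test has the correct asymptotic size, but it is rate optimal only at $\beta=r+d/4$. Against smoother alternatives its rate stops improving. Against rougher ones, its rate is determined by the estimation rate and by the Fourier transform of the test kernel.

Some cases remain open. For $\beta<r$ with unweighted distance and unrestricted support, we prove only the lower bound. The same is true for $\beta<\beta^*$ and kernels outside the three types. We do not treat untrimmed cross-validation or null models with $\mu_\theta=0$, for which the bandwidth has a different order.

## APPENDIX A: Proofs

### A-1 Conventions and auxiliary lemmas

Write $W_i=(X_i,Z_i,\omega_i)$ and $\Omega_i=1+|\omega_i|$, and let $\mathbb P_n$ be the sample average. Set
$$v_h=1/(nh^d),\qquad N_h=nh^{d/2},$$
so that $v_{h_n}=h_n^{2r}$ and $N_{h_n}=h_n^{-2\beta^*}$. Functions on the cube are extended by zero. The Fourier transforms of $K$ and $\bar K$ are $\Phi$ and $\bar\Phi$. Since $k'$ is integrable, $\varphi(s)=o(1/|s|)$ at infinity, and the same holds for the transform of $\bar k$.

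All $o_p$ terms are uniform in $h\in H_n$ and $m\in\mathcal M_\beta(0)$. We write $A\prec B$ if, for all $\epsilon,p>0$ and large $n$, the inequality $|A|\le n^\epsilon B$ holds simultaneously for all $h\in H_n$ and all sample indices with probability at least $1-n^{-p}$, uniformly in $m$. Any positive power of $h$ or $v_h$ absorbs the factor $n^\epsilon$.

A term is *negligible* if it is $O(n^{-p})$ for every $p$. Such terms are omitted. A family of functions is *smooth* if each derivative is bounded uniformly over the family.

**Lemma 1.**

*(a) If $|G(W_i)|\le C\Omega_i^C$, then $\mathbb P_nG-EG\prec n^{-1/2}(EG^2)^{1/2}+n^{-1}$.*

*(b) Suppose $|G(W_i,W_j)|\le C(\Omega_i\Omega_j)^Ch^{-d}e^{-c|Z_i-Z_j|/h}$. Then*
$$\frac1{n-1}\sum_{j\ne i}G(W_i,W_j)-E(G|W_i)\prec v_h^{1/2}.$$
*The degenerate part of the U-statistic with kernel $G$ is $\prec h^{d/2}v_h$, and the centered U-statistic is $\prec n^{-1/2}$.*

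*(c) A conditionally centered linear or quadratic form in the $\omega_i$, with coefficients that depend on $Z_1,\dots,Z_n$, is $\prec$ the Euclidean norm of its coefficients plus $n^{-2}$.*

*Here the functions and coefficients are required to be Lipschitz in $h$, with constants polynomial in $n$ and the $\Omega_i$.*

*Proof.* Fix $h$. Part (a) and the first claim of (b) follow from Rosenthal's inequality, applied conditionally on $W_i$ in (b). The degenerate part $G^0$ of the symmetrized kernel satisfies
$$E\Big|\sum_{i\ne j}G^0(W_i,W_j)\Big|^p\le C_pE\Big\{\sum_{i\ne j}G^0(W_i,W_j)^2\Big\}^{p/2}$$
by randomization and hypercontractivity (de la Peña & Giné, 1999, Chapter 3). Rosenthal's inequality for $h^dG^2$ bounds the right side by $C_p(n^2h^{-d})^{p/2}$. Together with (a), this proves (b). In (c), the conditional $L^p$ norm is at most $C_p$ times the norm of the coefficients (Whittle, 1960).

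Markov's inequality with large $p$, followed by a union bound over a polynomially fine grid in $H_n$, gives uniformity. □

The Lipschitz requirement holds in each application below by Assumption 4. Where random denominators occur, we work on the event that they are bounded away from zero.

For given $m$, put
$$\delta=m-m_{\theta_m},\qquad F=\delta f,\qquad Q(h)=\langle F,K_h*F\rangle,\qquad R(h)=\|K_h*F\|^2,$$
and $u_i=Y_i-g(X_i,\theta_m)$. Let $U(h)$ be $N_h$ times the degenerate part of the U-statistic with kernel $K_h(Z_i-Z_j)u_iu_j$. Define $U^0(h)$ in the same way from $u_i-\delta(Z_i)$.

**Lemma 2.** *We have*
$$N_hT_n(h)=N_hQ(h)+U(h)+o_p(1)\{1+N_hR(h)\},\qquad \hat\Sigma(h)=\Sigma_m+o_p(1), \tag{A.1}$$
*where $\Sigma_m=2\|K\|^2\int(\sigma^2_{\theta_m}+\delta^2)^2f^2\in[c,C]$. Moreover, $U\prec1$ and $U-U^0\prec\|\delta\|_\infty$. For $h'<h''$ in $H_n$,*
$$EU(h')^2\le C,\qquad E\sup_{h\in[h',h'']}|U(h)-U(h')|^2\le C\log^2(h''/h'). \tag{A.2}$$

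*Proof.* With $u_i$ in place of $\hat u_i$, the statistic $T_n$ has mean $Q$. Its linear part is
$$2(\mathbb P_n-E)\{u\,K_h*F(Z)\}\prec n^{-1/2}R^{1/2}+n^{-1}.$$
Now expand $g$ in $\Delta=\hat\theta-\theta_m$. The coefficient of $\Delta$ is a U-statistic with kernel $-2K_h(Z_i-Z_j)u_i\partial_\theta g(X_j,\theta_m)$. Its mean is $O(R^{1/2})$, and its fluctuation is $\prec n^{-1/2}$. The remainder is $|\Delta|^2$ times a quantity that is $\prec1$. Since $N_hn^{-1/2}R^{1/2}=h^{d/4}(N_hR)^{1/2}$ and $N_h/n=h^{d/2}$, the first expansion follows.

In $\hat\Sigma$, replacing $\hat u_i$ by $u_i$ and the U-statistic by its mean costs $o_p(1)$. The mean is $\Sigma_m+o(1)$ by equicontinuity. The bounds on $U$ and $U-U^0$ follow from Lemma 1(b).

Finally, $EU(h)^2\le C\|K\|^2$ by degeneracy. For almost every $h$, $hU'(h)$ is the same statistic with the square integrable kernel $-\frac d2K(v)-v'\nabla K(v)$. Integrating in $\log h$ proves (A.2). □

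On the support of $w$, define
$$f_h=\bar K_h*f,\qquad S_hm=\bar K_h*(mf)/f_h,\qquad b_h=m-S_hm,\qquad w_h=wf/f_h .$$

**Lemma 3.** *Let $m_\circ$ be either $m$ or $m_{\theta_m}$. There is a random variable $C_n$, free of $h$, such that*
$$CV(h)=C_n+\|b_h\|_w^2+Vv_h+o_p(1)(v_h+\mathcal E_h^2), \tag{A.3}$$
*where*
$$\mathcal E_h=\|m_\circ-S_hm\|_w+\|\bar K_h*(w_hb_h)\|+\|\bar K_h*(w_hb_hS_hm)\| .$$

*Proof.* Consider only indices $i$ with $w(Z_i)>0$. By Lemma 1(b), $\hat f_i=(n-1)^{-1}\sum_{j\ne i}\bar K_h(Z_i-Z_j)$ satisfies $\hat f_i-f_h(Z_i)\prec v_h^{1/2}$, so it is bounded away from zero. Let $\mathbf S=(s_{ij})$ be the matrix of leave-one-out weights. The same lemma shows that its absolute row and column sums are bounded. Hence $\|\mathbf S\|_{op}\le C$ and $\|\mathbf S\|_F^2\le Ch^{-d}$.

Write $\zeta_i=\hat m_{-i}(Z_i)-S_hm(Z_i)=\zeta_i^m+\zeta_i^\omega$, where $\zeta_i^\omega=\sum_js_{ij}\omega_j$. Then
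$$CV(h)=\mathbb P_nw(Y-S_hm)^2+\mathbb P_nw\zeta^2-2\mathbb P_nw\omega\zeta-2\mathbb P_nwb_h\zeta .$$
With $\gamma=\min(\beta,1)$, we have $|m(z')-S_hm(z)|\le Ch^\gamma(1+|z-z'|/h)$. The numerators of $\zeta_i^m$ and $\zeta_i^\omega$ are centered given $W_i$. Therefore $\zeta_i^m\prec h^\gamma v_h^{1/2}$ and $\zeta^\omega_i\prec v_h^{1/2}$.

*First term.* Subtract $\mathbb P_nw(Y-m_\circ)^2$. By Lemma 1(a), the difference is $\|b_h\|_w^2-\|m-m_\circ\|_w^2$, with error $\prec n^{-1/2}\mathcal E_h+n^{-1}$.

*Second term.* Dropping $\zeta^m$ costs $\prec h^\gamma v_h$. By Lemma 1(b),
$$\sum_js_{ij}^2\sigma^2(Z_j)=v_h\{\|\bar K\|^2\sigma^2(Z_i)/f(Z_i)+o_p(1)\}.$$
Thus the conditional mean of $\mathbb P_nw(\zeta^\omega)^2$ is $\{V+o_p(1)\}v_h$. By Lemma 1(c), its fluctuation is $\prec n^{-1}\|\mathbf S\|_{op}\|\mathbf S\|_F\le Ch^{d/2}v_h$.

*Third term.* The matrix $\mathbf S$ has zero diagonal, so Lemma 1(c) shows that this term is $\prec h^{d/2}v_h$.

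*Fourth term.* Since $|b_h|\le Ch^\gamma$, replacing $\hat f_i$ by $f_h(Z_i)$ costs $\prec h^\gamma v_h$. What remains is a U-statistic with kernel
$$(wb_h/f_h)(Z_i)\,\bar K_h(Z_i-Z_j)\{Y_j-S_hm(Z_i)\}.$$
Its conditional mean given $W_i$ is zero. Its conditional mean given $W_j$ is
$$Y_j\bar K_h*(w_hb_h)(Z_j)-\bar K_h*(w_hb_hS_hm)(Z_j).$$
By Lemma 1, the statistic is $\prec n^{-1/2}\mathcal E_h+h^{d/2}v_h$.

The result follows from $n^{-1/2}\mathcal E_h\le h^{d/2}(v_h+\mathcal E_h^2)$ and $n^{-1}=h^dv_h$. □

We also record the bias under the null. Multiply $f$ by a smooth cut-off that equals one near the support of $w$. This changes the convolutions there by negligible amounts. Taylor's formula then gives
$$f_h=f+h^rf_{(h)},\qquad b_h^\theta:=m_\theta-S_hm_\theta=-h^r\mu_{\theta,h}, \tag{A.4}$$
where $f_{(h)}$ and $\mu_{\theta,h}$ are smooth families and $\mu_{\theta,h}=\mu_\theta+O(h)$.

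Finally, let $\theta=\theta_m$ and $m_\circ=m_\theta$. The functions $m_\theta-S_hm$, $b_h-\delta$ and $b_hS_hm-\delta S_hm_\theta$ are each bounded in absolute value by $C(h^r+|S_h\delta|)$. Hence
$$\mathcal E_h\le C\{h^r+\|\bar K_h*F\|+\|\bar K_h*(w_h\delta)\|+\|\bar K_h*(w_h\delta S_hm_\theta)\|\}. \tag{A.5}$$

### A-2 Proof of Proposition 1

Let $\delta$ be a packet, and let $p$ be smooth near $D$. The Fourier transform of $p\delta$ is negligible, in the supremum and $L^2$ norms, outside the balls of radius $|\xi|^{1/2}$ around $\pm\xi$. In particular, $\langle p,\delta\rangle$ is negligible. It follows that $m_\theta+\delta$ is at distance at least $c\rho$ from the model, in both $\|\cdot\|$ and $\|\cdot\|_w$. For two packets, the same holds with the larger amplitude. Also $\|\delta\|_{(\beta)}\le C\rho|\xi|^\beta$, and $\theta_m=\theta$ by Assumption 3.

If $\xi=(t,\dots,t)'$, Plancherel's identity gives
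$$|Q(h)|+R(h)+\rho\|K_h*(p\delta)\|\le C\rho^2\sup_{|s|\ge ht/2}|\varphi(s)|^d, \tag{A.6}$$
and likewise for $\bar K$.

For a hidden packet, put $\lambda=1$ in the first case of (1), and $\lambda=\min\{1,(ht)^{-d}\}$ in the second. Since $h^{2r}+v_h\ge h_n^{2r}$, in both cases
$$\|\bar K_h*(p\delta)\|\le C\rho\lambda,\qquad \rho^2\lambda^2\le\rho^2\lambda\le\epsilon(h^{2r}+v_h).$$

Now let $\delta$ be the sum of packets in the proposition, and expand $\|b_h\|_w^2=\|b^\theta_h+\delta-S_h\delta\|_w^2$. The term $\langle b_h^\theta,\delta\rangle_w$ is negligible by (A.4). Cross terms between different packets are negligible because the kernel has exponential tails. Summing over packets,
$$\|b_h\|_w^2=\|b_h^\theta\|_w^2+\|\delta\|_w^2+O\Big(\sum(h^r\rho\lambda+\rho^2\lambda)\Big).$$
By (A.5), $\mathcal E_h^2\le C(h^{2r}+v_h)$. Lemma 3 therefore yields
$$CV(h)=C_n+\|\delta\|_w^2+\Psi_\theta(h)\{1+O(\sqrt\epsilon)+o_p(1)\}.$$
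The ratio $\Psi_\theta(h)/\Psi_\theta(h_\theta)$ is a fixed strictly convex function of $\log(h/h_\theta)$, with a nondegenerate minimum at zero. This proves the first claim.

Lemma 2 now gives
$$U(\hat h)=U^0(h_\theta)+O_p(\epsilon^{1/4})+o_p(1),\qquad \hat\Sigma(\hat h)=\Sigma_{m_\theta}+o_p(1). \tag{A.7}$$
At $h=h_\theta$, let $H_{ij}=h^{d/2}K_h(Z_i-Z_j)\{u_i-\delta(Z_i)\}\{u_j-\delta(Z_j)\}$. Changes of variables give
$$2EH_{12}^2\to\Sigma_{m_\theta},\qquad E\{E(H_{13}H_{23}|W_1,W_2)^2\}+n^{-1}EH_{12}^4=O(h^d+v_h)\to0 .$$
These are the conditions of Theorem 1 of Hall (1984), so
$$U^0(h_\theta)\Rightarrow N(0,\Sigma_{m_\theta}). \tag{A.8}$$
Under $H_0$, $Q=R=0$ and $\epsilon$ is arbitrary. The second claim follows from (A.1), (A.7) and (A.8). □

### A-3 Proof of Theorem 1

Let $\rho_n$ be the asserted rate. If $r\le\beta<\beta^*$, then $\bar\rho_n\le h_n^\beta\le e_n$. Thus $\rho_n=\min\{e_n,\bar\rho_n\}$ for all $\beta<\beta^*$. For $\beta\ge\beta^*$, put $\bar\rho_n=h_n^{\beta^*}$.

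#### Lower bound

Fix $\theta$ and a small $\kappa$. We construct $m\in\mathcal M_\beta^D(c\kappa\rho_n)$ from $\kappa^2$-hidden packets so that, for some $c_1>0$ and all large $n$,
$$N_h\{Q(h)+c_1R(h)\}\le C\kappa^2\quad\text{whenever } |h/h_\theta-1|\le C\kappa^{1/2}.$$
By Proposition 1, (A.1), (A.7) and (A.8), the upper limit of the rejection probability is then bounded by a quantity that tends to $\alpha$ as $\kappa\downarrow0$.

*All cases except type N with $\beta<\beta^*$.* Take one packet with amplitude $\kappa\rho_n$ and frequency $(t,\dots,t)'$, where $t=A\rho_n^{-1/\beta}$ and $A\ge1$ is fixed. Its Hölder norm is at most $L$ for small $\kappa$. If $\beta\ge\beta^*$, it satisfies the first condition in (1). Otherwise it satisfies the second, because $\rho_n\le e_n$ means $n\rho_n^{2+d/\beta}\le1$. Now apply (A.6).

- If $\beta\ge\beta^*$, then $N_h(|Q|+R)\le C\kappa^2h_n^{-2\beta^*}\rho_n^2=C\kappa^2$.
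- If $|\varphi(s)|^d\le C|s|^{-q}$ and $\rho_n\le\rho_n[q]$, then $N_h(|Q|+R)\le C\kappa^2h_n^{-2\beta^*-q}\rho_n^{2+q/\beta}\le C\kappa^2$. This covers type L.
- For type G, $h_nt\ge A\sqrt{\log n}$, so $N_h(|Q|+R)\to0$ when $A$ is large.

*Type N with $\beta<\beta^*$.* Choose $s_0$ with $\varphi(s_0)<0$. Put a packet in $D_1$ with amplitude $\rho'=\kappa h_n^{\max(\beta,r)}$ and frequency $(s_0/h_\theta,0,\dots,0)'$. It is hidden and has Hölder norm $O(\kappa)$. For small $\kappa$ and $h$ in the stated window, $\Phi(h\,\cdot)\le-c$ on the balls that carry its Fourier transform. Thus $Q\le-c\rho'^2$ and $R\le C\rho'^2$, so $Q+c_1R\le0$ for small $c_1$. This settles $\beta\ge r$.

If $\beta<r$, then $\rho_n=e_n$. Add a packet in $D_2$ with amplitude $\kappa e_n$ and frequency $(t,\dots,t)'$, where $t=e_n^{-1/\beta}$. It is also hidden and has Hölder norm $O(\kappa)$. Here $h_nt\to\infty$ and $\varphi(s)=o(1/|s|)$. By (A.6), this packet contributes
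$$o\{e_n^2(h_nt)^{-d}\}=o(h_n^{2r})$$
to $|Q|+R$. Cross terms are negligible, so the bounds $Q\le-c\rho'^2$ and $R\le C\rho'^2$ persist.

#### Upper bound

Let $\kappa$ be large, $\theta=\theta_m$, and $x=\|\delta\|\ge\kappa\rho_n$. The Hölder norm of $\delta$ is bounded, and $\|F\|\asymp x$. Constants below do not depend on $\kappa$.

*Step 1: deterministic bandwidths.* There are constants $A$ and $c_0$ such that, with $t=Ax^{-1/\beta}$,
$$Q(h)\ge cx^2\ \text{ if } ht\le c_0,\qquad Q(h)\ge cx^2\min_{|s|\le ht}\varphi(s)^d\ \text{ if }\varphi>0 . \tag{A.9}$$
In both cases $R(h)\le CQ(h)$.

To see this, fix a small $\epsilon$ and partition the cube into cells of side $\ell\asymp(\epsilon x)^{1/\beta}$. The piecewise Taylor polynomial $P$ of $F$ satisfies $\|F-P\|\le C\epsilon x$. Scaling and the equivalence of norms on polynomials give
$$\|P(\cdot+y)-P\|^2\le C\epsilon\|P\|^2\qquad(|y|_\infty\le\epsilon\ell).$$
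Average over these $y$ and use Plancherel's identity. The average of $\cos(\xi'y)$ is at most $1/2$ when $|\xi|_\infty\ge2/(\epsilon\ell)$. Hence these frequencies carry a fraction at most $C\epsilon$ of $\|P\|^2$, and therefore of $\|F\|^2$. Now (A.9) follows from
$$Q(h)=(2\pi)^{-d}\int|\hat F(\xi)|^2\Phi(h\xi)\,d\xi,$$
because $\Phi$ is bounded and continuous with $\Phi(0)=1$. The bound on $R$ follows from $R\le Cx^2$ in the first case and from $\Phi^2\le C\Phi$ in the second.

*Step 2: two sufficient conditions.* The power is at least $1-C\kappa^{-4}-o(1)$ if, with probability tending to one, one of the following holds:

- (I) $Q(\hat h)\ge cv_{\hat h}$ and $R(\hat h)\le CQ(\hat h)$.
- (II) $\hat h\in[h_n/C,Ch_n]$ and $x\ge\kappa\bar\rho_n$.

Under (I), $N_{\hat h}Q(\hat h)\ge c\hat h^{-d/2}\ge cn^{\eta d/2}$. This dominates $U\prec1$ in (A.1).

Under (II), the supremum of $|U|$ on the interval has bounded second moment by (A.2). It suffices to show that $N_hQ(h)\ge c\kappa^2$ there. If $\beta\ge\beta^*$ or the type is N, then $ht\le C\kappa^{-1/\beta}$ and $x\ge\kappa h_n^{\beta^*}$, so the first part of (A.9) applies. For type G, the second part gives
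$$N_hQ\ge c\,h_n^{2\beta-2\beta^*}(\log n)^{-\beta}n^{-C\kappa^{-2/\beta}},$$
which diverges for large $\kappa$. For type L, with $q=2\nu d$, it gives
$$N_hQ\ge c\,h_n^{-2\beta^*}\min\{x^2,\ x^{2+q/\beta}h_n^{-q}\}\ge c\kappa^2,$$
since $\rho_n[q]\ge h_n^{\beta^*}$.

*Step 3: bounds on $\hat h$.* If $x\ge x_0$ for a fixed $x_0>0$, then (A.9) gives (I) throughout $H_n$. We may therefore assume that $x\le x_0$, with $x_0$ small.

Take $m_\circ=m$ in Lemma 3, so that $\mathcal E_h\le C\|b_h\|_w$. With $\beta'=\min(\beta,r)$, Taylor's formula gives $\|b_h\|_w\le Ch^{\beta'}$. Compare $\hat h$ with $n^{-1/(2\beta'+d)}\in H_n$. With probability tending to one,
$$\|b_{\hat h}\|_w^2+v_{\hat h}\le Cn^{-2\beta'/(2\beta'+d)}. \tag{A.10}$$

Next we show that a small departure cannot cancel the null bias. Let $p=\chi_0\mu_\theta$, where $\chi_0\ge0$ is smooth, equals one on $D$, and is supported where $w\ge c$. Then
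$$\int pf_hb_h=\int pf_hb_h^\theta+\int\delta\,\{pf_h-f\,\bar K_h*p\}.$$
The first term on the right is at most $-ch^r$, by (A.4) and Assumption 5. The second is $O(xh^r)$. For small $x_0$ it follows that
$$\|b_h\|_w\ge ch^r\qquad(h\in H_n). \tag{A.11}$$
If $\beta\ge r$, then (A.10) and (A.11) give (II). This proves (i) and (ii).

*Step 4: $\beta<r$ and $x\ge\kappa e_n$.* By (A.4), (A.10) and (A.11),
$$\hat h^r+v_{\hat h}^{1/2}+\|\delta-S_{\hat h}\delta\|_w\le Ce_n. \tag{A.12}$$
Let $\delta$ be supported in $D$. Near $D$,
$$F-\bar K_h*F=f_h(\delta-S_h\delta)+(f-f_h)\delta,$$
and elsewhere the left side is negligible. Hence $\|F-\bar K_{\hat h}*F\|\le Ce_n$.

Assumption 4 implies $|1-\Phi|\le\frac14+C|1-\bar\Phi|^2$. This is immediate if $k=\bar k$. If $\bar k\ge0$, it holds because $1-\bar\Phi$ is bounded away from zero outside any neighborhood of the origin. Therefore
$$Q(\hat h)\ge\tfrac34\|F\|^2-Ce_n^2\ge cx^2,$$
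and (I) holds. This proves (iii) on $\mathcal M_\beta^D$ for types N and G, for which $\rho_n=e_n$ when $n$ is large.

For the last sentence of (iii), note that (A.12) does not use the support of $\delta$. If $\|\delta\|_w\ge\kappa e_n$, it gives $\|S_{\hat h}\delta\|_w\ge e_n$. When $k=\bar k$ is Gaussian, $Q(\hat h)\ge R(\hat h)\ge c\|S_{\hat h}\delta\|_w^2$. Thus (I) holds again.

*Step 5: type L, $\beta<r$, and $\kappa\bar\rho_n\le x\le\kappa e_n$.* Here $\delta$ is supported in $D$. Let $J_h$ be convolution with the probability law whose characteristic function is $\Phi(h\xi)^{1/2}$. Each coordinate of this law is $h$ times a difference of independent gamma variables. Put $G=J_hF$, so that $\|G\|^2=Q(h)$ and $K_h*F=J_hG$.

The explicit form of $\Phi$ gives
$$\big|\{\Phi(h\xi)/\Phi(h\zeta)\}^{1/2}-1\big|\le Ch(1+|\xi-\zeta|)^{q+1}.$$
Let $p$ be a constant plus a smooth compactly supported function. Young's inequality in the Fourier domain yields
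$$\|J_h(pF)-pG\|\le Ch\|G\|. \tag{A.13}$$

Choose such a $p$ with $p\ge c$ everywhere and $p=w/f_h$ near $D$. By (A.13),
$$\langle\delta,S_h\delta\rangle_w=\int pG^2+O(h)Q.$$
By Jensen's inequality and $J_hp=p+O(h)$,
$$\|S_h\delta\|_w^2=\{1+O(h)\}\int p(J_hG)^2\le\int pG^2+O(h)Q .$$
Thus $\Gamma(h)=2\langle\delta,S_h\delta\rangle_w-\|S_h\delta\|_w^2$ lies between $cQ(h)$ and $CQ(h)$.

We have
$$\|b_h\|_w^2=\|b_h^\theta\|_w^2+\|\delta\|_w^2-\Gamma(h)+2\int F\{wb_h^\theta-K_h*(w_hb_h^\theta)\}.$$
By (A.4), the last term is $O(xh^{2r})=o(h^{2r})$. By (A.5) and (A.13), $\mathcal E_h^2\le C\{h^{2r}+Q(h)\}$ for $m_\circ=m_\theta$. Lemma 3 gives
$$CV(h)=C_n+\|\delta\|_w^2+\{1+o_p(1)\}\Psi_\theta(h)-\{1+o_p(1)\}\Gamma(h).$$
Comparing $\hat h$ with $h_\theta$, we obtain, with probability tending to one,
$$\tfrac12\Psi_\theta(\hat h)-CQ(\hat h)\le2\Psi_\theta(h_\theta).$$
If $\Psi_\theta(\hat h)\le8\Psi_\theta(h_\theta)$, then (II) holds. Otherwise $Q(\hat h)\ge c\Psi_\theta(\hat h)\ge cv_{\hat h}$, and (I) holds because $R\le Q$. □

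### A-4 Proof of Corollary 1

Since $h_n^{\beta^*}=\rho_n^*(\beta^*)$, Theorem 1(i) settles $\beta\ge\beta^*$.

Let $\beta<\beta^*$. Every kernel in Assumption 4 satisfies $|\varphi(s)|^d\le C|s|^{-d}$. The one-packet lower bound in Section A-3 therefore applies with $q=d$ and $\rho_n=\min\{e_n,\rho_n[d]\}$. Direct calculation shows that $\rho_n^*(\beta)=\rho_n[d/2]$. The ratio $(2\beta^*+q)/(2\beta+q)$ is strictly decreasing in $q$, so $\rho_n[d]$ exceeds $\rho_n^*(\beta)$ by a positive power of $n$. The same is true of $e_n$. □

### A-5 Proof of Theorem 2

*Necessity.* Fix a level-$\alpha$ test and an integer $\kappa\ge1$. Let $B_\kappa$ be the set of $\beta\in I$ for which $\pi_n(\kappa\rho_n^*(\beta))\ge(1+\alpha)/2$ for all large $n$. Every point of rate optimality belongs to some $B_\kappa$, so it suffices to show that $B_\kappa$ is finite.

Take compactly supported orthonormal wavelets with more than $\max I+1$ derivatives and vanishing moments. Let $\chi_{j1},\dots,\chi_{jM_j}$ be those of level $j$ that are supported in the cube, so that $M_j\asymp2^{jd}$. For $\beta\in I$, put $\rho=\kappa\rho_n^*(\beta)$, and let $j$ be the largest integer with $\rho2^{j\beta}\le c_1$. With independent random signs $\varepsilon_i$, set
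$$\delta=c_2\rho\,(M_jf)^{-1/2}\sum_{i\le M_j}\varepsilon_i\chi_{ji},\qquad c_2=2\sup\sqrt f .$$
Then $\|\delta\|_\infty\le C\rho$. For small $c_1$, $\|\delta\|_{(\beta)}\le L$ uniformly over $I$. The projection of $\sqrt f(m_\theta-m_{\theta'})$ on these wavelets has norm $o(\rho)$, uniformly in $\theta'$. Hence $m_\theta+\delta\in\mathcal M_\beta(\rho)$ for large $n$.

Let $\Lambda_\delta$ be the likelihood ratio with respect to $m_\theta$. Since $\min I>d/4$, we have $n\rho^4\to0$. For any two such perturbations,
$$E_{m_\theta}\Lambda_\delta\Lambda_{\delta'}=\{Ee^{\delta(Z)\delta'(Z)}\}^n\le\exp\{nE\delta(Z)\delta'(Z)+o(1)\}.$$
Let $\Lambda_\beta$ be the average of $\Lambda_\delta$ over the signs. Distinct $\beta$ and $\beta'$ eventually use different levels, so $E\Lambda_\beta\Lambda_{\beta'}\le1+o(1)$. Moreover,
$$E\Lambda_\beta^2\le\{1+o(1)\}\cosh(c_2^2n\rho^2/M_j)^{M_j}\le2\exp(Cn^2\rho^{4+d/\beta})\le C_\kappa,$$
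uniformly over $I$.

Take $N$ distinct points of $B_\kappa$. The average of their $\Lambda_\beta$ has mean one and variance at most $C_\kappa/N+o(1)$. The Cauchy–Schwarz inequality gives
$$(1+\alpha)/2\le\alpha+(C_\kappa/N)^{1/2},$$
which bounds $N$.

*Sufficiency.* For empty $B$, never reject. Otherwise use the test described after Theorem 2. Lemmas 1 and 2 hold for every $\eta>0$, so we may assume that all $h_{n,l}$ lie in $H_n$. Since $EU^0(h)^2\le C$, Chebyshev's inequality gives a constant $C_1$ such that
$$P\{\max_l|U^0(h_{n,l})|/l>C_1\}\le\alpha .$$
Take the critical value $2C_1/\inf_m\Sigma_m^{1/2}$. By (A.1), the test has level $\alpha$.

Let $\beta=\beta_l$ and $m\in\mathcal M_\beta(\kappa\rho_n^*(\beta))$. For large $\kappa$, (A.9) gives $N_hQ\ge c\kappa^2$ and $R\le CQ$ at $h=h_{n,l}$. Hence the test is rate optimal at $\beta_l$.

Finally, let $\beta\in I\setminus B$ and fix any $\kappa$. Take a packet with amplitude $\rho=\kappa\rho_n^*(\beta)$ and frequency $(t,\dots,t)'$, where $t=c\rho^{-1/\beta}$ and $c$ is small enough for the Hölder constraint. By (A.6),
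$$N_h\{|Q(h)|+R(h)\}\le C_\kappa\min\{(ht)^{d/2},(ht)^{-d/2}\}.$$
At $h=h_{n,l}$, this is bounded uniformly in $l$ and tends to zero for each fixed $l$. After division by $l$, it tends to zero uniformly. Also $U-U^0=o_p(1)$. The rejection probability is therefore at most $\alpha+o(1)$ for every $\kappa$, so the test is not rate optimal at $\beta$. □
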